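# An Eckart–Young–Mirsky Theorem for Transport Losses: Deep Linear Generators Beyond the Bures-Wasserstein Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deep linear generators fitted to a Gaussian target by optimal transport. For the quadratic cost, the loss is the Bures-Wasserstein distance, and its closed form shows that the rank-constrained critical points are spectral truncations of the target. We ask which transport losses share this landscape. We prove that every smooth increasing function of the Euclidean distance, of polynomial growth, gives exactly the same critical points and no spurious local minima, at any depth and width. This includes the 1-Wasserstein loss, for which no formula is known. Conversely, every ground norm that does not come from an inner product creates spurious local minima for some target. For $p$-Wasserstein losses, we show that balanced gradient flow never loses rank, even in the limit. Without a bottleneck, it converges to the target from every full-rank initialization. With a bottleneck, it finds the principal components from almost every initialization, apart from one borderline case that we leave open.

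## 1 Introduction

A linear network applied to Gaussian noise generates a Gaussian distribution whose rank is at most the smallest width of the network. Bréchet et al. (2023) analyzed such generators under the squared 2-Wasserstein loss, which here equals the squared Bures-Wasserstein (BW) distance between covariance matrices. They found that each critical point of rank $k$ keeps $k$ eigenvalues of the target and deletes the others. The same happens for the Frobenius norm (Eckart & Young, 1936).

For matrix norms, Mirsky (1960) explained the optimality of truncation by a symmetry: it holds for every unitarily invariant norm. Bréchet et al. point out that the BW distance is not of this type, and they work with its explicit formula instead. This suggests a question:

*Is there a family of losses that is to the BW distance what Mirsky's norms are to the Frobenius norm?*

The question matters because Wasserstein GANs use the cost $|x-y|$ (Arjovsky et al., 2017). For this cost, neither the distance between two general Gaussians nor their optimal coupling is known explicitly. We show that the landscape can nevertheless be determined completely, and that the relevant symmetry is rotation invariance of the ground cost.

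### 1.1 Contributions

- We determine all critical points of each rank for increasing radial costs. They do not depend on the cost, which need not be convex (Theorem 4.2).
- For these costs, we show that every local minimizer in parameter space is global, for all architectures (Theorem 4.3).
- We prove that this property characterizes inner product norms among all ground norms (Theorem 4.4).
- For $p$-Wasserstein losses with $p\ge1$, we show that small singular values increase along balanced gradient flow (Proposition 5.1). This yields global convergence without a bottleneck (Theorem 5.2) and convergence from almost every initialization with one (Theorem 5.3).

### 1.2 Related works

**Low-rank approximation in Wasserstein distance.** The global optimum of a linear Gaussian generator is the PCA solution for $p=2$ (Feizi et al., 2020) and for $p=1$ (Cho & Suh, 2019). Global optima have also been studied with entropic regularization (Reshetova et al., 2021) and with non-Gaussian data (Zhu et al., 2019; Huang et al., 2025). In our setting, the global optimum follows from a projection bound (Lemma 3.2), but that bound cannot exclude other critical points. To our knowledge, these have been classified only for $p=2$ (Bréchet et al., 2023, Theorem 4.2).

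**Landscape of linear networks.** The squared error loss has no spurious local minima (Baldi & Hornik, 1989; Kawaguchi, 2016). Trager et al. (2020) showed that this can fail for other convex losses when there is a bottleneck. Theorem 4.4 locates the corresponding boundary among ground norms.

**Dynamics of linear networks.** Balanced gradient flow was studied by Arora et al. (2018) and Bah et al. (2022). Zhang & Peyré (2026) prove global exponential convergence results for two layers. For the BW loss, Bréchet et al. prove convergence under a deficiency margin, which requires a full-rank initialization close to the target. Their Remark 4.7 asks whether the rank can drop in the limit. For the unsmoothed loss, the case $p=2$ of our results removes the margin and shows that it cannot.

**Techniques.** Giving two coupled variables the same noise is a standard way to contract transport costs along diffusions (see Natile et al., 2011). We use a degenerate noise that preserves rank. The usual saddle avoidance theorems assume a $C^2$ loss (Lee et al., 2019), which we do not know to hold here. We replace them by a cone argument based on the monotonicity of convex-concave functions (Rockafellar, 1970). The osculation step in Theorem 4.4 is modeled on Kuiper's (1962) argument for tight immersions.

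### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm and $P_E$ for the orthogonal projection onto a subspace $E$. The manifold of $n\times m$ matrices of rank $k$ is $\mathcal M(k)$, and that of positive semi-definite $n\times n$ matrices of rank $k$ is $\mathcal S_k$. The map $W\mapsto WW^\top$ is a submersion from $\mathcal M(k)$ onto $\mathcal S_k$.

The target is $\nu_0=\mathcal N(0,\Sigma_0)$, where $\Sigma_0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ and orthonormal eigenvectors $\omega_i$. A $k$-dimensional invariant subspace of $\Sigma_0$ is *principal* if it carries the $k$ largest eigenvalues. Positive constants $c,C$ may change from line to line.

## 2 Linear networks and balanced gradient flow

A network of depth $N\ge1$ has weights $W_j\in\mathbb R^{d_j\times d_{j-1}}$, with $d_0=m$ and $d_N=n$. Its end-to-end matrix $W=W_N\cdots W_1$ can be any matrix of rank at most $\underline d=\min_{0\le j\le N}d_j$. We say there is a *bottleneck* if $\underline d<n$.

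The weights are *balanced* if $W_jW_j^\top=W_{j+1}^\top W_{j+1}$ for all $j<N$. Every end-to-end matrix has a balanced factorization. For a $C^1$ loss $\mathcal L(W)$, gradient flow on the weights preserves balancedness, and then

$$\dot W=-\sum_{j=1}^N (WW^\top)^{\frac{N-j}{N}}\,\nabla\mathcal L(W)\,(W^\top W)^{\frac{j-1}{N}}, \tag{1}$$

where zeroth powers are identity matrices (Arora et al., 2018; Bah et al., 2022).

## 3 Generative linear networks with general transport costs

### 3.1 The loss

**Definition 3.1 (Admissible cost).** A continuous function $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$ is *admissible* if it is $C^1$ on $(0,\infty)$ and $0<rh'(r)\le C(1+r^q)$ there, for some $C,q>0$.

Examples are $r^p$ for any $p>0$, the Huber cost, and $1-e^{-r^2}$. In covariance space, the loss is

$$L(\Sigma)=\min\big\{\mathbb E\,h(|X-Y|)\ :\ X\sim\mathcal N(0,\Sigma),\ Y\sim\nu_0\big\}, \tag{2}$$

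where the minimum runs over all couplings and is attained (Villani, 2009, Theorem 4.1). The losses in function space and parameter space are $L^1(W)=L(WW^\top)$ and $L^N(W_1,\dots,W_N)=L^1(W_N\cdots W_1)$. The choice $h(r)=r^2$ gives the BW loss.

For a subspace $E$, put $f(E)=\mathbb E\,h(|P_{E^\perp}Y|)$.

**Lemma 3.2 (Projection bound).** *If $\operatorname{range}\Sigma\subseteq E$, then $L(\Sigma)\ge f(E)$, with equality for $\Sigma=P_E\Sigma_0P_E$. The function $f$ is smooth on each Grassmannian.*

### 3.2 Two deformations

The next lemma replaces the closed form. Each of its two curves comes with a deformation of the unknown optimal coupling that preserves the target and acts linearly on the residual. We write $\partial^+$ for the upper right derivative at $t=0$.

**Lemma 3.3.** *Let $\Sigma\in\mathcal S_k$ have range $E$, and let $(X,Y)$ be optimal in (2). Put $D=X-Y$ and*

$$M=\mathbb E\Big[\frac{h'(|D|)}{|D|}\,DD^\top\,\mathbf 1_{D\ne0}\Big]\succeq0 .$$

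*(a) If $K^\top=-K$ and $A_t=\exp(tK\Sigma_0^{-1})$, then*
$$\partial^+L(A_t\Sigma A_t^\top)\le\operatorname{tr}(K\Sigma_0^{-1}M).$$

*(b) Let $S=U(U^\top\Sigma_0^{-1}U)^{-1}U^\top$, where the columns of $U$ form a basis of $E$. Then*
$$\partial^+L\big((1-t)\Sigma+tS\big)\le-\tfrac12\operatorname{tr}(S\Sigma_0^{-1}M).$$

Both curves lie in $\mathcal S_k$. For the dynamics we also need differentiability.

**Lemma 3.4.** *If $h(r)=r^p$ with $p\ge1$, then $L$ is $C^1$ on $\mathcal S_k\setminus\{\Sigma_0\}$ for every $k$.*

The three lemmas are proved in Appendix B.

## 4 Critical points

Proofs for this section are in Appendix C.

**Definition 4.1.** A point $x$ of a manifold is *critical* for a function $F$ if $\liminf_{t\downarrow0}(F(x_t)-F(x))/t\ge0$ along every smooth curve with $x_0=x$. Where $F$ is differentiable, this means $dF(x)=0$.

### 4.1 Radial costs

**Theorem 4.2 (Critical points).** *Let $h$ be admissible. A matrix $W\in\mathcal M(k)$ is critical for $L^1|_{\mathcal M(k)}$ if and only if*

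$$WW^\top=\sum_{j\in J}\lambda_j\omega_j\omega_j^\top$$

*for some orthonormal eigenbasis of $\Sigma_0$ and some index set $J$ with $|J|=k$. The critical value is*

$$\mathbb E\,h\Big(\big(\textstyle\sum_{i\notin J}\lambda_ig_i^2\big)^{1/2}\Big),\qquad g\sim\mathcal N(0,I_n).$$

*If the range of such a $W$ is principal, then $W$ minimizes $L^1$ over all matrices of rank at most $k$. Otherwise, there is a smooth curve through $W$ in $\mathcal M(k)$ with $L^1(W_t)\le L^1(W)-ct^2$ for small $t$.*

The first deformation of Lemma 3.3 forces $M$ to commute with $\Sigma_0$. The second then forces the optimal coupling to be an orthogonal projection.

**Theorem 4.3 (Parameter space).** *For every admissible $h$, every depth and all widths, every local minimizer of $L^N$ is a global minimizer.*

This requires neither smoothing nor an assumption on the rank of the local minimizer.

### 4.2 Other ground norms

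**Theorem 4.4 (Converse).** *Let $n\ge2$ and $p\ge1$, and replace the cost in (2) by $\|X-Y\|^p$ for an arbitrary norm on $\mathbb R^n$. The following are equivalent.*

1. *The norm comes from an inner product.*
2. *For every architecture and every $\Sigma_0\succ0$, all local minimizers of $L^N$ are global.*
3. *For some architecture with $\underline d=n-1$ and every $\Sigma_0\succ0$, all local minimizers of $L^N$ are global.*

**Remark 4.5.** Take the $\ell_1$ norm, a diagonal target and $\underline d=n-1$. By formula (4) below, deleting any one coordinate of the target gives a local minimizer. This holds even for the coordinate of largest variance.

## 5 Convergence analysis

In this section, $h(r)=r^p$ with $p\ge1$. By Lemma 3.4, $L^N$ is $C^1$ on the open set where $\operatorname{rank}W=\underline d$ and $L^N>0$.

A *trajectory* is any maximal solution of the gradient flow in this set with balanced initial weights. If it reaches zero loss in finite time, we extend it as a constant. Trajectories exist by Peano's theorem, and our statements apply to all of them. We write $\Sigma(t)=W(t)W(t)^\top$. Proofs are in Appendix D.

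**Proposition 5.1 (No loss of rank).** *Every trajectory is bounded and defined for all $t\ge0$. There is $s_0>0$, depending only on $p$, $\Sigma_0$ and an upper bound for the initial loss, such that the smallest nonzero singular value satisfies*

$$\sigma_{\underline d}(W(t))\ge\min\{\sigma_{\underline d}(W(0)),\,s_0\}\qquad\text{for all }t\ge0.$$

### 5.1 Networks without a bottleneck

**Theorem 5.2.** *Let $\underline d=n$. Along every trajectory, $\Sigma(t)\to\Sigma_0$. The loss reaches zero in finite time if $1\le p<2$, decays exponentially if $p=2$, and is $O(t^{-p/(p-2)})$ if $p>2$.*

### 5.2 Networks with a bottleneck

**Theorem 5.3.** *Let $k=\underline d<n$, and let $\Sigma_0$ have distinct eigenvalues.*

1. *Along every trajectory, $\Sigma(t)\to\sum_{j\in J}\lambda_j\omega_j\omega_j^\top$ for some $J$ with $|J|=k$.*
2. *If $(p,k)\ne(1,n-1)$, then $J=\{1,\dots,k\}$ for almost every $W(0)\in\mathcal M(k)$.*
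3. *If $J=\{1,\dots,k\}$ and $p<n-k+2$, the convergence is exponential.*

Thus a deep linear generator trained with the 1-Wasserstein loss and $\underline d\le n-2$ performs PCA, at an exponential rate, from almost every balanced initialization.

## 6 Conclusion

The landscape found for the BW loss is common to all admissible radial costs. Among ground norms, the absence of spurious minima is equivalent to Euclidean geometry. For $p$-Wasserstein losses, the singularity at rank-deficient matrices repels the balanced flow, so no margin condition is needed.

Our results concern Gaussian targets and the exact population loss. We have not treated finite step sizes or unbalanced dynamics. Saddle avoidance for $(p,\underline d)=(1,n-1)$ remains open, because our upper bound on second differences diverges in that case.

# Appendix

Appendix A tabulates the results. Appendices B, C and D prove the statements of Sections 3, 4 and 5.

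## A Summary of the results

| Cost | Architecture | Conclusion | Theorem |
|---|---|---|---|
| Admissible radial | Any | Fixed-rank critical points are truncations; no spurious minima | 4.2, 4.3 |
| Power of a norm without inner product | $\underline d=n-1$ | Spurious minima for some target | 4.4 |
| $r^p$, $p\ge1$ | $\underline d=n$ | Every trajectory converges to the target | 5.2 |
| $r^p$, $p\ge1$ | $\underline d<n$, $(p,\underline d)\neq(1,n-1)$ | Almost every trajectory converges to PCA | 5.3 |

## B Properties of the transport loss

**Proof of Lemma 3.2.** If $X\in E$, then $|X-Y|\ge|P_{E^\perp}Y|$, with equality for $X=P_EY$. Let $\varrho$ be the density of $\nu_0$. For orthogonal $O$,
$$f(OE)=\int h(|P_{E^\perp}y|)\,\varrho(Oy)\,dy,$$
which is smooth in $O$ because $h$ grows at most polynomially. ∎

**Proof of Lemma 3.3.** For any smooth matrix curve with $A_0=I$, the bound on $rh'(r)$ and dominated convergence give

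$$\frac{d}{dt}\Big|_{t=0}\mathbb E\,h(|A_tD|)=\operatorname{tr}(\dot A_0M).$$

It therefore suffices to construct couplings with residual $A_tD$.

(a) We have $A_t\Sigma_0A_t^\top=\Sigma_0$, since the derivative of the left side is $A_t(K+K^\top)A_t^\top=0$. Hence $(A_tX,A_tY)$ couples $\mathcal N(0,A_t\Sigma A_t^\top)$ with $\nu_0$.

(b) The matrix $\Pi=S\Sigma_0^{-1}$ is a projection onto $E$, and $\Pi\Sigma_0=\Pi\Sigma_0\Pi^\top=S$. Thus $\Pi Y\sim\mathcal N(0,S)$ is independent of $Y-\Pi Y$. Take $\xi\sim\mathcal N(0,S)$ independent of $(X,Y)$, and set

$$A_t=I-\Pi+\sqrt{1-t}\,\Pi,\qquad X_t=A_tX+\sqrt t\,\xi,\qquad Y_t=A_tY+\sqrt t\,\xi .$$

Then $Y_t\sim\nu_0$. Since $\Pi X=X$, we also have $X_t\sim\mathcal N(0,(1-t)\Sigma+tS)$. Finally, $X_t-Y_t=A_tD$ and $\dot A_0=-\Pi/2$. ∎

**Proof of Lemma 3.4.** We use Danskin's theorem in the following form. Suppose $\Phi(\theta,\gamma)$ and $\nabla_\theta\Phi$ are jointly continuous, $\gamma$ ranges over a compact metric space, and the optimal $\gamma$ is unique for each $\theta$ in an open set. Then the optimal value is $C^1$ on that set.

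*Case $p>1$ or $k<n$.* For $W\in\mathbb R^{n\times k}$ of rank $k$,
$$L(WW^\top)=\min_\gamma\mathbb E_\gamma|Wz-Y|^p,$$
where $\gamma$ ranges over the weakly compact set of couplings of $\mathcal N(0,I_k)$ and $\nu_0$. The expectation and its gradient are jointly continuous by uniform integrability. For $p=1$, this uses that $Y\notin E=\operatorname{range}W$ almost surely.

Since $Wz$ determines $z$, it remains to show that the optimal coupling in (2) is unique. For $p>1$, this holds for any two measures with finite $p$-th moments of which one is absolutely continuous (Gangbo & McCann, 1996).

For $p=1$, Kantorovich–Rubinstein duality gives a 1-Lipschitz function $\varphi$ with $\varphi(X)-\varphi(Y)=|X-Y|$ almost surely, under every optimal coupling. By Rademacher's theorem, $\nabla\varphi(Y)=(X-Y)/|X-Y|$ almost surely. Thus $X$ is the only point of $E$ on the line $Y+\mathbb R\nabla\varphi(Y)$, and the coupling is unique.

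*Case $p=1$ and $k=n$.* Put $\mu=\mathcal N(0,\Sigma)$. Then $L(\Sigma)=\max_\varphi\int\varphi\,d(\mu-\nu_0)$ over 1-Lipschitz functions with $\varphi(0)=0$. This set is compact under locally uniform convergence, and the integral and its $\Sigma$-gradient are jointly continuous.

Fix an optimal coupling. Every maximizer satisfies $\nabla\varphi(X)=\nabla\varphi(Y)=(X-Y)/|X-Y|$ almost surely on $\{X\ne Y\}$. The two marginals of the coupling restricted to this event have difference $\mu-\nu_0$, so their sum dominates $|\mu-\nu_0|$. For $\Sigma\ne\Sigma_0$, this measure has an almost everywhere positive density. Hence $\nabla\varphi$ is determined almost everywhere, and the maximizer is unique. ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 4.2

Smooth curves lift locally through a submersion, so we may work with $\Sigma=WW^\top\in\mathcal S_k$. Let $E$ be its range. The case $k=0$ is trivial.

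*Necessity.* Let $\Sigma$ be critical. Lemma 3.3(a), applied to $K$ and $-K$, gives $\operatorname{tr}(K\Sigma_0^{-1}M)=0$ for all antisymmetric $K$. So $\Sigma_0^{-1}M$ is symmetric. This means that $M$ commutes with $\Sigma_0$, and therefore $\Sigma_0^{-1}M\succeq0$.

Lemma 3.3(b) gives $\operatorname{tr}(S\,\Sigma_0^{-1}M)\le0$. Both factors are positive semi-definite, so their product vanishes. Since $S$ has range $E$, the matrix $M$ vanishes on $E$. As $h'>0$, this forces $D\perp E$ almost surely, that is, $X=P_EY$.

Consequently $\Sigma=P_E\Sigma_0P_E$. Moreover, $D=-P_{E^\perp}Y$ is a nondegenerate Gaussian on $E^\perp$, so $\ker M=E$. Since $M$ commutes with $\Sigma_0$, the subspace $E$ is invariant under $\Sigma_0$. This is the stated form.

*Sufficiency.* Let $E$ be invariant and $\Sigma=P_E\Sigma_0P_E$. The reflection $2P_E-I$ preserves $\nu_0$, hence $f$. It acts as minus the identity on the tangent space of the Grassmannian at $E$, so $df(E)=0$. Along any smooth curve in $\mathcal S_k$, Lemma 3.2 now gives
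$$L(\Sigma_t)\ge f(\operatorname{range}\Sigma_t)=L(\Sigma)+O(t^2).$$
Thus $\Sigma$ is critical, with value $f(E)$.

*Classification.* Let $i\notin J$ and $j\in J$. Obtain $E_t$ from $E$ by replacing $\omega_j$ with $\cos t\,\omega_j+\sin t\,\omega_i$. In the formula for the critical value, this replaces $\lambda_i$ by $\lambda_i+(\lambda_j-\lambda_i)\sin^2t$. With $\rho^2=\sum_{l\notin J}\lambda_lg_l^2$, we obtain

$$f(E_t)=f(E)+\kappa_i(\lambda_j-\lambda_i)t^2+o(t^2),\qquad \kappa_i=\mathbb E\,\frac{h'(\rho)g_i^2}{2\rho}\in(0,\infty). \tag{3}$$

If $E$ is not principal, we can choose $\lambda_i>\lambda_j$. Then $P_{E_t}\Sigma_0P_{E_t}$ is the required descent curve.

By Lemma 3.2 and compactness of the Grassmannian, the minimum of $L$ over ranks at most $k$ equals $\min f$ and is attained in $\mathcal S_k$. Such a minimizer is critical, so its range is principal. All critical points with principal range have the same value, so all of them are minimizers. ∎

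### C.2 Proof of Theorem 4.3

Consider a local minimizer of $L^N$, with covariance $\Sigma$ of rank $r$ and range $E$. Replacing $W_N$ by $AW_N$ replaces $\Sigma$ by $A\Sigma A^\top$. As $A$ ranges over a neighborhood of $I$, these matrices cover a neighborhood of $\Sigma$ in $\mathcal S_r$. By Theorem 4.2, $E$ is principal, and in the splitting $E\oplus E^\perp$ we have
$$\Sigma_0=\operatorname{diag}(\Lambda_1,\Lambda_2),\qquad\Sigma=\operatorname{diag}(\Lambda_1,0).$$
If $r=\underline d$, we are done.

Suppose $r<\underline d$. Parameters whose product has rank $\underline d$ are dense, so we can take such parameters arbitrarily close to the minimizer. Let $\Sigma'$ be their covariance, and put

$$A=\begin{pmatrix}\Lambda_1^{1/2}(\Sigma'_{11})^{-1/2}&0\\-\Sigma'_{21}(\Sigma'_{11})^{-1}&I\end{pmatrix}.$$

Then $A\Sigma'A^\top=\operatorname{diag}(\Lambda_1,\Gamma)$, where the Schur complement $\Gamma\succeq0$ is nonzero. As $\Sigma'\to\Sigma$, we have $A\to I$ and $\Gamma\to0$. So this covariance is also realized by parameters close to the minimizer.

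The matrix $T=\Lambda_2^{-1/2}(\Lambda_2^{1/2}\Gamma\Lambda_2^{1/2})^{1/2}\Lambda_2^{-1/2}$ is nonzero and satisfies $T\Lambda_2T=\Gamma$. For small $\Gamma$, also $0\preceq T\preceq I$. Write $Y=(Y_1,Y_2)$ and take $X=(Y_1,TY_2)$. This vector has covariance $\operatorname{diag}(\Lambda_1,\Gamma)$, and almost surely
$$|X-Y|=|(I-T)Y_2|<|Y_2|.$$
Its cost is strictly below $L(\Sigma)$, which contradicts local minimality. ∎

### C.3 Proof of Theorem 4.4

If $\|x\|=|Ax|$, replace $W_N$ by $AW_N$ and $\Sigma_0$ by $A\Sigma_0A^\top$. Theorem 4.3 then shows that statement 1 implies statement 2. Clearly 2 implies 3. Assume statement 3.

*Step 1: reduction to hyperplanes.* Let $\|\cdot\|_*$ be the dual norm, and put $\phi(u)=\|u\|_*^2$ and $q(u)=u^\top\Sigma_0u$. For $u\ne0$ and $x\in u^\perp$, we have $\|x-y\|\ge|\langle u,y\rangle|/\|u\|_*$. Choose $w$ with $\|w\|=1$ and $\langle u,w\rangle=\|u\|_*$. Equality then holds for
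$$x=y-\frac{\langle u,y\rangle}{\|u\|_*}\,w,$$
which is a linear projection of $y$ onto $u^\perp$. Therefore

$$\min_{\Sigma u=0}L(\Sigma)=\mathbb E|g_1|^p\,\big(q(u)/\phi(u)\big)^{p/2}, \tag{4}$$

and the minimum is attained at some $\Sigma_u$ of rank $n-1$.

Among singular matrices near $\Sigma_u$, the kernel varies continuously. So if $u$ is a local minimizer of $q/\phi$, any parameters realizing $\Sigma_u$ form a local minimizer of $L^N$. Statement 3 thus implies that, for every positive definite quadratic form $q$, all local minimizers of $q/\phi$ are global.

*Step 2: osculating forms.* By Alexandrov's theorem, the convex function $\phi$ has a second-order Taylor expansion almost everywhere. The Hessian in this expansion is the density of the absolutely continuous part of the distributional Hessian, which is a positive semi-definite measure (Evans & Gariepy, 1992, §§6.3–6.4).

Let $u_0\neq0$ be such a point, with Taylor polynomial $a+\langle b,u\rangle+q_0(u)$, where $q_0$ is a positive semi-definite quadratic form. Inserting the expansion into $\phi(tu)=t^2\phi(u)$ gives
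$$a(1-t^2)+(t-t^2)\langle b,u\rangle=o\big(|t-1|^2+|u-u_0|^2\big).$$
This forces $b=0$ and $a=0$.

For $\varepsilon>0$, the form $q(u)=q_0(u)+\varepsilon|P_{u_0^\perp}u|^2$ is positive definite, because $q_0(u_0)=\phi(u_0)>0$. It satisfies $q\ge\phi$ near $u_0$ on the plane $u_0+u_0^\perp$, and hence in a full neighborhood by homogeneity. Equality holds at $u_0$. By Step 1, $q\ge\phi$ everywhere. Letting $\varepsilon\to0$ gives $q_0\ge\phi$.

*Step 3: third derivatives vanish.* We have shown that $\phi$ lies below its second-order Taylor polynomial at almost every base point. Fix $v\in\mathbb R^n$ and a smooth compactly supported $\chi\ge0$. The function $\psi(t)=\int\phi(u+tv)\chi(u)\,du$ is smooth. Since the singular part of the Hessian is nonnegative,

$$\psi(t)\le\psi(0)+t\psi'(0)+\tfrac12t^2\psi''(0)\qquad\text{for all }t\in\mathbb R.$$

Hence $\psi'''(0)=0$. So $\partial_v^3\phi=0$ as a distribution for every $v$, and $\phi$ is a polynomial of degree at most two. By homogeneity it is a quadratic form. Thus the dual norm comes from an inner product, and so does the norm. ∎

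## D Proofs of Section 5

Throughout, $h(r)=r^p$ with $p\ge1$, and $k=\underline d$.

### D.1 The flow in covariance space

Extend $L|_{\mathcal S_k}$ locally to a $C^1$ function of symmetric matrices, with gradient $\Xi$. Equation (1), with $\nabla\mathcal L(W)=2\Xi W$, gives

$$\dot\Sigma=-\mathcal K_\Sigma(\Xi),\qquad \mathcal K_\Sigma(\Xi)=2\sum_{j=1}^N\Big(\Sigma^{\frac{N-j}N}\,\Xi\,\Sigma^{\frac{N+j-1}N}+\Sigma^{\frac{N+j-1}N}\,\Xi\,\Sigma^{\frac{N-j}N}\Big). \tag{5}$$

In an eigenbasis of $\Sigma$, the operator $\mathcal K_\Sigma$ multiplies each entry by a scalar. This scalar is zero if both indices belong to $\ker\Sigma$. Otherwise it is positive, by the term $j=N$.

So $\mathcal K_\Sigma$ vanishes on the normal space of $\mathcal S_k$ and is positive definite on the tangent space. It is smooth in $\Sigma\in\mathcal S_k$ and equivariant under orthogonal conjugation. Hence (5) is the gradient flow of $L$ for a smooth, orthogonally invariant Riemannian metric on $\mathcal S_k$.

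### D.2 Small singular values grow

**Lemma D.1.** *For every $R>0$ there is $s_0>0$, depending only on $R,p,\Sigma_0$, with the following property. Suppose $\Sigma\in\mathcal S_k\setminus\{\Sigma_0\}$, $\operatorname{tr}\Sigma\le R$, and $\Sigma u=s^2u$ with $|u|=1$ and $0<s\le s_0$. Then $u^\top\Xi u<0$.*

*Proof.* All constants depend only on $R,p,\Sigma_0$. Let $(X,Y)$ be optimal. Write $X=X'+s\zeta u$, where $X'\perp u$ and $\zeta$ is a standard normal independent of $X'$. Put $Y_u=\langle Y,u\rangle$ and $\rho=|X'-Y|$, so that $\rho\ge|Y_u|$. The convex function

$$\ell(t)=\mathbb E|X'+t\zeta u-Y|^p$$

is an upper bound for $L(\Sigma+(t^2-s^2)uu^\top)$, with equality at $t=s$.

For $d\ne0$ and any $v$,

$$\big||d+v|^p-|d|^p-p|d|^{p-2}\langle d,v\rangle\big|\le C|v|\,(|d|+|v|)^{p-1}\min\{1,|v|/|d|\}.$$

This follows from Taylor's formula when $|v|\le|d|/2$, and from the mean value inequality otherwise. We now use $\min\{1,x\}\le x^{1/4}$, the bound $\mathbb E|Y_u|^{-1/2}\le C$, and the Cauchy–Schwarz inequality. For $0\le t\le1$, they give

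$$\ell(t)=\mathbb E\rho^p-at+O(t^{5/4}),\qquad a=p\,\mathbb E[\rho^{p-2}Y_u\zeta]. \tag{6}$$

The error bound uses only the marginal laws of $X'$, $\zeta$ and $Y$.

To bound $a$ from below, we build a competing coupling. Let $\mathsf r$ be the reflection in $u^\perp$, and put $w(y)=\min\{1,\varrho(\mathsf ry)/\varrho(y)\}$. Let $\mathcal A$ be an event of conditional probability $w(Y)$ given $(X,Y)$. On $\mathcal A$, the law of $Y$ has density $\min\{\varrho,\varrho\circ\mathsf r\}$, which is invariant under $\mathsf r$.

Take a new independent standard normal $\tilde\zeta$. On $\mathcal A$, let $\tilde Y$ be the element of $\{Y,\mathsf rY\}$ whose $u$-coordinate has the sign of $\tilde\zeta$. Off $\mathcal A$, let $\tilde Y=Y$. Then
$$\tilde Y\sim\nu_0,\qquad X'+s\tilde\zeta u\sim\mathcal N(0,\Sigma),\qquad|X'-\tilde Y|=\rho.$$
So (6) holds for this coupling with the same constant term and with coefficient

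$$\tilde a=p\sqrt{2/\pi}\;\mathbb E\big[w(Y)\,\rho^{p-2}|Y_u|\big].$$

For a large constant $C$, the event $\{|X'|\le C,\ |Y|\le C,\ |Y_u|\ge1/C\}$ has probability at least $1/2$. The integrand is bounded below on this event, so $\tilde a\ge c$. Optimality of the original coupling at $t=s$ yields $a\ge c-O(s^{1/4})$.

Finally, convexity of $\ell$ gives

$$2s\,u^\top\Xi u\le\ell'_+(s)\le\frac{\ell(2s)-\ell(s)}s\le-c+O(s^{1/4}),$$

which is negative for small $s$. ∎

**Proof of Proposition 5.1.** For every unit vector $v$ and every coupling, $\mathbb E|X-Y|\ge\big|\mathbb E|\langle v,X\rangle|-\mathbb E|\langle v,Y\rangle|\big|$. Hence

$$L(\Sigma)^{1/p}\ge\sqrt{2/\pi}\,\Big|\sqrt{v^\top\Sigma v}-\sqrt{v^\top\Sigma_0v}\Big|. \tag{7}$$

The loss is nonincreasing, so $\Sigma(t)$ is bounded. Balanced weights satisfy $\|W_j\|_{\rm op}=\|W\|_{\rm op}^{1/N}$, so they are bounded too.

Let $s^2$ be the smallest positive eigenvalue of $\Sigma(t)$. Its right derivative is the minimum, over its unit eigenvectors $u$, of
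$$u^\top\dot\Sigma u=-4Ns^{2(2N-1)/N}\,u^\top\Xi u.$$
By Lemma D.1, this is positive whenever $s\le s_0$, which proves the lower bound.

Thus $\Sigma(t)$ stays in a compact subset of $\mathcal S_k$. The loss is locally Lipschitz in the weights, so the velocity is bounded. A solution can therefore leave its domain in finite time only by reaching zero loss. ∎

### D.3 Proof of Theorem 5.2

For $k=n$, Lemma 3.3(b) holds with $S=\Sigma_0$ and $\operatorname{tr}M=pL(\Sigma)$. It reads
$$\langle\Xi,\Sigma-\Sigma_0\rangle\ge\tfrac p2L(\Sigma).$$
On bounded sets, (7) gives $\|\Sigma-\Sigma_0\|_F\le CL^{1/p}$. Hence $\|\Xi\|_F\ge cL^{1-1/p}$.

By Proposition 5.1, $\mathcal K_\Sigma$ is uniformly positive definite along the trajectory. Therefore $\dot L\le-cL^{2-2/p}$ as long as $L>0$. Integrating gives the three rates, and (7) gives $\Sigma(t)\to\Sigma_0$. ∎

### D.4 Second differences of the loss

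Let $k<n$. Fix a point of $\mathcal S_k$ with range $E$, and an orthonormal basis adapted to $E\oplus E^\perp$. For small $Z\in\mathbb R^{(n-k)\times k}$, define

$$O_Z=\exp\begin{pmatrix}0&-Z^\top\\Z&0\end{pmatrix},\qquad O_Z^\top\Sigma_0O_Z=BB^\top,\qquad B=\begin{pmatrix}B_{11}&0\\B_{21}&B_{22}\end{pmatrix},$$

where $B=B(Z)$ is the Cholesky factor. For positive definite $Q\in\mathbb R^{k\times k}$, put

$$\theta=(Z,Q),\qquad\Sigma(\theta)=O_Z\operatorname{diag}(B_{11}Q^2B_{11}^\top,0)\,O_Z^\top .$$

These are local coordinates on $\mathcal S_k$. We write $f(Z)=f(O_ZE)$ and
$$\delta^2_\Delta L(\theta)=L(\theta+\Delta)+L(\theta-\Delta)-2L(\theta),\qquad\Delta=(\Delta_Z,\Delta_Q).$$
If the base point is critical, its coordinates are $\theta_*=(0,I)$.

**Lemma D.2.**

*(a) Locally, $\delta^2_\Delta L\ge-C|\Delta|^2$. At a critical point, as $(\theta,\Delta)\to(\theta_*,0)$,*
$$\delta_\Delta^2L(\theta)\ge\nabla^2f(0)[\Delta_Z,\Delta_Z]-o(|\Delta|^2).$$

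*(b) Let $(p,k)\neq(1,n-1)$. Locally, $\delta^2_\Delta L\le C|\Delta|^2$. At a critical point, as $(\theta,\Delta)\to(\theta_*,0)$ with $\Delta_Q=0$,*
$$\delta_\Delta^2L(\theta)\le\nabla^2f(0)[\Delta_Z,\Delta_Z]+o(|\Delta|^2).$$

*Proof.* (a) Let $\mu_\theta=\mathcal N(0,B_{11}Q^2B_{11}^\top)$ on $E$, and let $\nu_\theta=\mathcal N(0,BB^\top)$. For $x\in E$ and $y=(y_1,y_2)$, define the excess cost
$$e(x,y)=|x-y|^p-|y_2|^p\ge0.$$
It vanishes exactly when $x=y_1$. Let $\mathcal R$ denote the optimal transport value for this cost. Then
$$L(\theta)=f(Z)+\mathcal R(\mu_\theta,\nu_\theta),$$
and $\mathcal R$ is jointly convex under mixtures of measures.

Let $\bar\mu=(\mu_{\theta+\Delta}+\mu_{\theta-\Delta})/2$, and define $\bar\nu$ in the same way. In the Taylor expansion of these mixtures of Gaussian densities, the first-order terms cancel. Hence $\chi^2(\bar\mu\|\mu_\theta)$ and $\chi^2(\bar\nu\|\nu_\theta)$ are $O(|\Delta|^4)$.

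For a Gaussian $\beta$ with covariance $S$, Talagrand's (1996) inequality states that $\mathcal W_2^2(\alpha,\beta)\le2\|S\|_{\rm op}\mathrm{KL}(\alpha\|\beta)$. Also $\mathrm{KL}\le\chi^2$. So we can glue an optimal pair $(\bar X,\bar Y)$ for $\mathcal R(\bar\mu,\bar\nu)$ to variables $X\sim\mu_\theta$ and $Y\sim\nu_\theta$ with
$$\|(X,Y)-(\bar X,\bar Y)\|_{L^2}\le C|\Delta|^2.$$

Let $(X_t,Y_t)$ be the segment between the two pairs. Almost surely it meets $\{y_2=0\}$ at most once. Off this set, $\nabla e$ is continuous and polynomially bounded. Therefore

$$\mathcal R(\mu_\theta,\nu_\theta)\le\mathcal R(\bar\mu,\bar\nu)+C\eta|\Delta|^2,\qquad\eta^2=\int_0^1\mathbb E|\nabla e(X_t,Y_t)|^2\,dt .$$

By convexity of $\mathcal R$, this gives $\delta^2_\Delta L\ge\delta^2_\Delta f-2C\eta|\Delta|^2$. The quantity $\eta$ is locally bounded, which proves the first claim.

Now let $(\theta,\Delta)\to(\theta_*,0)$. Convexity and $\mathcal R(\mu_{\theta_*},\nu_{\theta_*})=0$ give $\mathbb E\,e(\bar X,\bar Y)\to0$. So each $(X_t,Y_t)$ converges in law to $(P_EY,Y)$ with $Y\sim\nu_0$. At this limit $\nabla e=0$ almost surely, because $e$ is minimal there. Uniform integrability yields $\eta\to0$.

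(b) We have $L(\theta)=\min_\gamma\Phi_\gamma(\theta)$, where $\gamma$ ranges over couplings of $z\sim\mathcal N(0,I_k)$ and $g=(g_1,g_2)\sim\mathcal N(0,I_n)$, and

$$\Phi_\gamma(\theta)=\mathbb E_\gamma|D|^p,\qquad D=(D_1,D_2)=\big(B_{11}(Qz-g_1),\,-B_{21}g_1-B_{22}g_2\big).$$

Locally in $\theta$, the derivatives of $|D|^p$ of order at most two are bounded by a polynomial in $|z|,|g|$ times $1+|D_2|^{-(2-p)_+}$. The vector $D_2$ is a nondegenerate Gaussian in $\mathbb R^{n-k}$, and our hypothesis says that $2-p<n-k$. By Hölder's inequality, these derivatives are bounded in $L^{1+\varepsilon}$ for some $\varepsilon>0$, uniformly in $\gamma$.

The same bounds hold for $(|D|^2+\tau)^{p/2}$, uniformly in $\tau\in(0,1]$. Letting $\tau\to0$ justifies differentiating $\Phi_\gamma$ twice under the expectation. The integrands are continuous off the null set $\{D_2=0\}$, so $\nabla^2\Phi_\gamma(\theta)$ is jointly continuous in $(\theta,\gamma)$.

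If $\gamma$ is optimal at $\theta$, then $\delta_\Delta^2L(\theta)\le\delta_\Delta^2\Phi_\gamma(\theta)$. This proves the first claim.

At $\theta_*$, the only optimal coupling $\gamma_*$ is $z=g_1$. By compactness, optimal couplings converge to $\gamma_*$ as $\theta\to\theta_*$. Since $\Phi_{\gamma_*}(Z,I)=f(Z)$, the second claim follows. ∎

### D.5 Proof of Theorem 5.3

*Part 1.* The curve $\Sigma(t)$ stays in a compact subset of $\mathcal S_k$, on which $L$ is $C^1$. The squared norm of the gradient is integrable and uniformly continuous in time, so it tends to zero. The limit set is therefore a connected set of critical points. By Theorem 4.2, there are only $\binom nk$ critical points, so the limit set is a single one.

*Part 2.* By Lemma D.2, $L$ is locally both semiconvex and semiconcave. Its gradient is thus locally Lipschitz. So (5) defines a flow whose maps are locally Lipschitz in both time directions.

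Fix a critical point with $J\ne\{1,\dots,k\}$, and use the coordinates of Appendix D.4 in the eigenbasis. The coordinate $Z_{ij}$, with $i\notin J$ and $j\in J$, corresponds to the tangent vector $\lambda_j(\omega_i\omega_j^\top+\omega_j\omega_i^\top)$. The $Q$-directions correspond to symmetric matrices supported on $E$.

The sign changes $\omega_l\mapsto\pm\omega_l$ preserve both $f$ and the metric. Hence the $Z_{ij}$-directions are orthogonal to one another and to the $Q$-directions, and $\nabla^2f(0)$ is diagonal. By (3), its diagonal entries are $2\kappa_i(\lambda_j-\lambda_i)$.

Let $\mathcal U\neq\{0\}$ be spanned by the $Z_{ij}$-directions with $\lambda_i>\lambda_j$, and let $\mathcal V$ be its orthogonal complement. Change coordinates linearly so that the metric at $\theta_*$ is Euclidean. Choose $\kappa>0$ with $\nabla^2f(0)\preceq-3\kappa I$ on $\mathcal U$.

For $\theta,\theta'$ in a small ball around $\theta_*$, we can write $\nabla L(\theta)-\nabla L(\theta')=H(\theta-\theta')$, where $H$ is symmetric, uniformly bounded, and

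$$H|_{\mathcal U}\preceq(-3\kappa+o(1))I,\qquad H|_{\mathcal V}\succeq-o(1)I.$$

Here the restrictions are those of the quadratic form, and $o(1)$ tends to zero with the radius. To obtain $H$, mollify $L$, average the Hessian along the segment, and take a subsequential limit. The bounds come from Lemma D.2.

The metric is smooth and $\nabla L(\theta_*)=0$. So the difference $\Delta$ of two solutions in the ball satisfies $\dot\Delta=-H\Delta+o(1)|\Delta|$. Write $\Delta=u+v$ with $u\in\mathcal U$ and $v\in\mathcal V$. The mixed terms cancel because $H$ is symmetric, and for a small enough ball we get

$$\frac12\frac d{dt}\big(|u|^2-|v|^2\big)=-u^\top Hu+v^\top Hv+o(1)|\Delta|^2\ \ge\ \kappa\big(|u|^2-|v|^2\big).$$

If both solutions stay in the ball forever, then $|u|\le|v|$ initially, since otherwise $|u|^2-|v|^2$ would grow exponentially. So the set of points whose forward orbit stays in the ball lies in a Lipschitz graph over $\mathcal V$, and it is a null set.

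Every orbit converging to $\theta_*$ enters this null set at an integer time. The backward flow maps are locally Lipschitz, so the basin of $\theta_*$ is null in $\mathcal S_k$. Its preimage under the submersion $W\mapsto WW^\top$ is null in $\mathcal M(k)$. Taking the union over the finitely many $J$ proves the claim.

*Part 3.* Let $\theta_*$ be the minimizer. By (3) and the sign symmetry, $\nabla^2f(0)\succ0$. For an optimal coupling at $\theta$, the inequality $1-x^{p/2}\ge(1-x)/2$ on $[0,1]$ and Cauchy–Schwarz give

$$L(\theta)-f(Z)\ge\tfrac12\,\mathbb E\big[|D_1|^2|D|^{p-2}\big]\ge\frac{(\mathbb E|D_1|)^2}{2\,\mathbb E|D|^{2-p}} .$$

The denominator is locally bounded. For $p\le2$ this is a moment bound. For $2<p<n-k+2$ it follows from $|D|\ge|D_2|$. Projecting $Qz-g_1$ onto the eigenvectors of $Q$, as in (7), gives $\mathbb E|D_1|\ge c\|Q-I\|_F$. Hence
$$L(\theta)-L(\theta_*)\ge c|\theta-\theta_*|^2.$$

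On the other hand, Lemma D.2(a) gives
$$L(\theta)-L(\theta_*)\le|\nabla L(\theta)|\,|\theta-\theta_*|+o(|\theta-\theta_*|^2).$$
Together, these imply $|\nabla L(\theta)|^2\ge c\,(L(\theta)-L(\theta_*))$ near $\theta_*$. The excess loss therefore decays exponentially, and by the quadratic growth so does $|\theta-\theta_*|$. ∎
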